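# Random sections preserve the low-dimensional views of a regression with normal predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

In this article, we show that a regression with normal predictors can be examined on a random section of the predictor space whose dimension depends neither on the number of predictors nor on the smoothness of the regression. The response enters through an arbitrary bounded coding. A section spanned by $O(k^6/\varepsilon^9)$ random points has, with expected error $\varepsilon$, the same views with $k$ horizontal axes as the full regression, jittered views included. It therefore reveals how much information the best reduction to $k$ dimensions loses. A section spanned by $(k+2)(k+3)/2$ points already bounds this loss through its own expected loss, by a Hölder inequality depending only on $k$. Apart from an application to designed experiments, the results are at the population level.

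## 1 Introduction

Consider the regression of a response $Y$ on a predictor $X\in\mathbb R^p$. Write $P_S$ and $Q_S$ for the orthogonal projections on a subspace $S$ and on its complement. The view $\{Y,P_SX\}$ is *sufficient* if $Y$ is independent of $X$ given $P_SX$. The smallest dimension of such an $S$ is the *structural dimension* $d_{Y|X}$.

Chiaromonte and Cook (2002) asked how sufficiency can be assessed from low-dimensional displays. Their procedures based on marginal and residual views use normal predictors together with a consistency assumption on $Y|X$, which they note becomes more demanding as $p$ grows. Their guarantees also require $d_{Y|X}$, or its excess over a known lower bound, to be smaller than the number of predictors displayed. Behind these restrictions lies a basic question. *Can an object of fixed dimension, chosen with no knowledge of the regression, tell us how well the regression can be reduced?*

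Random marginal views cannot do this uniformly over regressions, and neither can the usual conditional views. We show that a random *section* can. Draw $m$ independent copies of a standard normal $X$, and restrict the regression to their linear combinations with unit coefficient vector. For any bounded coding of the response, we prove two results.

- The section and the full regression have the same collection of views with $k$ horizontal axes, up to an expected error of order $(k^6/m)^{1/9}$. Here the views of the full regression are allowed to be jittered.
- If $m\ge(k+2)(k+3)/2$ and sections are on average close to having structural dimension at most $k$, then so is the regression. For $k=1$, three suitably small parallel spheres in $\mathbb R^3$ suffice.

Neither bound involves $p$, and nothing is assumed about $Y|X$.

The closest earlier results that are free of $p$ are those of De, Mossel and Neeman (2019, 2021). They test whether a function on Gaussian space is close to an $s$-smooth function of $k$ linear combinations. Their reduction, like that of Diakonikolas et al. (2024), uses gradients of an isotropically smoothed function, and its size grows with the smoothness parameter. Without smoothness, the information in a view can sit in arbitrarily narrow peaks on the Grassmannian. No net of bounded size then controls all views, and the difficulty is to show that sectioning creates no spurious peak.

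Section 2 sets up the context, and Sections 3 and 4 contain the two main results. Section 5 applies the first to designed experiments, and Section 6 is a discussion. Proofs are collected in Section 7.

## 2 Views and sections

Throughout, $X\sim N(0,I_p)$ and $k\ge1$. Any non-singular normal predictor can be standardized without changing its views.

### 2.1 Measuring what a view shows

A *coding* is a measurable map $\varphi$ from the range of $Y$ into the unit ball of a separable real Hilbert space $\mathbb H$. Put $f(x)=E(\varphi(Y)\mid X=x)$ and
$$L(S)=E\|f(X)-E(f(X)\mid P_SX)\|^2,\qquad L_k=\min_{\dim S\le k}L(S).$$
The minimum is attained because rotations act continuously on $L^2$.

For $|Y|\le1$, the coding $\varphi(y)=y$ concerns the mean function. For any real $Y$ we may take $\varphi(y)=1\{y\le\cdot\}$ in $L^2$ of the standard normal law. Then $f(x)$ is the conditional cdf, and $L_k=0$ if and only if $d_{Y|X}\le k$.

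**Definition 2.1** A *$k$-view* of the regression is the joint distribution of $(Y,\zeta)$, where $\zeta=B'X+e$, the matrix $B$ is $p\times k$, and $e$ is an independent centered normal vector, possibly degenerate. The *distance* between two distributions $(Y,\zeta)$ and $(Y^*,\zeta^*)$ is
$$\sup_{g_0,g}\Big|E\big[g_0(\zeta)+\langle\varphi(Y),g(\zeta)\rangle\big]-E\big[g_0(\zeta^*)+\langle\varphi(Y^*),g(\zeta^*)\rangle\big]\Big|,$$
where $g_0:\mathbb R^k\to\mathbb R$ and $g:\mathbb R^k\to\mathbb H$ range over all measurable functions bounded by 1.

The choice $e=0$ gives the ordinary projective views. Jitter amounts to appending irrelevant predictors. For $Y=\pm1$ and $\varphi(y)=y$, the distance is equivalent to total variation. Jitter adds no information, so
$$L_k=E\|f(X)\|^2-\sup_{k\text{-views}}\ \sup_{\|g\|\le1}E\big[2\langle\varphi(Y),g(\zeta)\rangle-\|g(\zeta)\|^2\big].\tag{1}$$

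### 2.2 The limits of marginal and conditional views

Let $T$ be a uniformly random subspace of dimension $m<p$.

The marginal view $\{Y,P_TX\}$ misses rough structure. If $f(x)=\cos(tx_1)$, then
$$|E(f(X)\mid P_TX)|\le\exp(-t^2\|Q_Te_1\|^2/2).$$
This tends to zero as $t\to\infty$, even for $m=p-1$, while $\operatorname{Var}f(X)\to1/2$.

The conditional views $\{Y,P_TX\mid Q_TX\}$ miss smooth structure when $p$ is large. If $f(x)=\sin x_1\sin x_2$, the Gaussian Poincaré inequality bounds the average intra-slice variance of $f$ by $m/p$.

### 2.3 Random sections

**Definition 2.2** Let $G$ be a $p\times m$ matrix of independent standard normal variables. Given $G$, the *section* is the regression whose predictor $u$ is uniform on the unit sphere of $\mathbb R^m$ and whose response is drawn from $Y|X=Gu$. Its $k$-views are the distributions of $(Y,B'u)$, with $B$ any $m\times k$ matrix. Its least loss is
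$$L_k(G)=\min_{S\subseteq\mathbb R^m,\ \dim S\le k}\int\|f(Gu)-E(f(Gu)\mid G,P_Su)\|^2\,du .$$

Here $du$ is the uniform probability. For each $u$ the vector $Gu$ is standard normal. Hence changing the version of $f$ affects only a null set of sections. A function of $k$ linear combinations of $x$ restricts to a function of $k$ linear combinations of $u$, so
$$E\,L_k(G)\le L_k.\tag{2}$$
Our concern is the converse: whether a section can look simpler than the regression it comes from.

## 3 Using one section to recover all views

**Theorem 3.1** *There is an absolute constant $C$ with the following property. Let $X\sim N(0,I_p)$, let $Y$ be any response with any coding, and let $k,m\ge1$. There is a random variable $\delta(G)$ with*
$$E\,\delta(G)\le C\,(k^6/m)^{1/9}$$
*such that every $k$-view of the section is within distance $\delta(G)$ of a $k$-view of the regression, and every $k$-view of the regression is within $\delta(G)$ of a $k$-view of the section.*

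The statement is simultaneous over views. An analyst may search the section exhaustively, and whatever is found is, up to $\delta(G)$, a view of the original regression.

**Corollary 3.1** *Under the same conditions, $E|L_k(G)-L_k|\le C\,(k^6/m)^{1/9}$ with an absolute constant $C$.*

The regression need not be nearly $k$-dimensional for this to hold. Both statements follow from a decomposition of $f$ into a part with few directions and a part that views of the section can barely see.

**Proposition 3.1** *Let $X\sim N(0,I_p)$, $\|f\|\le1$, and $\varepsilon=(k^6/m)^{1/9}\le1/4$. There are a non-random subspace $U$ with $\dim U\le3k^2/\varepsilon^3$ and a function $h(x)=h(P_Ux)$ bounded by 1 such that*
$$E\sup_{B,g}\int\langle(f-h)(Gu),\,g(B'u)\rangle\,du\le C\varepsilon .$$
*The supremum is over all $m\times k$ matrices $B$ and all measurable $g$ bounded by 1, and $C$ is absolute.*

The proof first chooses a metric, depending on $f$, in which no direction carries much of the variation of $f$. It then writes $f-h$, up to a small error, as a Laplacian in that metric. On the section, all but $k$ directions of this Laplacian integrate to zero against $g(B'u)$, however rough $g$ is. The choice of metric makes the remaining $k$ directions negligible.

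The balancing step is an analogue for functions of the radial isotropic position of Forster (2002), which Hardt and Moitra (2013) used for subspace recovery. Adapting a metric to gradient outer products is also the idea of Hristache et al. (2001). Solving an Ornstein–Uhlenbeck equation and integrating by parts is familiar from Stein's method.

## 4 Using small sections to assess structural dimension

In Theorem 3.1 the section grows with the accuracy required. We now fix its size in terms of $k$ alone.

Put $N=(k+1)(k+2)/2$. Let $G$ be a $p\times(k+2)$ standard normal matrix, and let $X_1,\dots,X_N$ be independent copies of $X$. For $0<\rho<1$, consider the *parallel panels*
$$F_j(u)=f\big(\sqrt{1-\rho^2}\,X_j+\rho\,Gu\big),\qquad j=1,\dots,N,$$
on the unit sphere of $\mathbb R^{k+2}$. Their least common loss is
$$\ell_k=\min_{S\subseteq\mathbb R^{k+2},\ \dim S=k}\ \frac1N\sum_{j=1}^N\int\|F_j-E(F_j\mid P_Su)\|^2\,du,$$
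where the conditional expectation is over $u$ only.

**Theorem 4.1** *There is $c_k>0$, depending only on $k$, such that for $X\sim N(0,I_p)$, any response and coding, and $0<\rho\le c_kL_k$,*
$$c_k\,(\rho L_k)^{(k+1)(k+2)}\le E\,\ell_k\le L_k .$$

For $k=1$ the display consists of three globes colored by $f$. We ask whether the colors follow circles of latitude about one common axis. If $L_1\ge\varepsilon$ and $\rho=c_1\varepsilon$, this fails by an amount, and with a probability, bounded below in terms of $\varepsilon$ only.

**Corollary 4.1** *For $X\sim N(0,I_p)$, any response and coding, and a section with $m\ge(k+2)(k+3)/2$,*
$$c_k'\,L_k^{\,2(k+1)(k+2)}\le E\,L_k(G)\le L_k,$$
*where $c'_k>0$ depends only on $k$.*

Two examples indicate the limits of this corollary.

First, $m=k+1$ is too small. On the unit sphere of $\mathbb R^{k+1}$, a quadratic form is a function of $k$ linear combinations. Thus $f(x)=\cos\|x\|^2$ has $L_k(G)=0$ always, although $L_k>0$ when $p>k$.

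Second, for fixed $m$ the exponent cannot be smaller than $k+1$. Take $f(x)=(k+1)^{-1/2}(1\{x_i>t\})_{i\le k+1}$ with $t$ large. Any $k$-dimensional $S$ has $\|P_Se_i\|^2\le k/(k+1)$ for some $i\le k+1$. For this $i$,
$$E\,P(X^{(i)}>t\mid P_SX)^2=o\big(P(X^{(i)}>t)\big)$$
uniformly in $S$, so $L_k=e^{-t^2(1+o(1))/2}$. On the other hand, $L_k(G)=0$ unless the first $k+1$ rows of $G$ all have length above $t$. That event has probability $e^{-(k+1)t^2(1+o(1))/2}$.

## 5 Designed experiments

When the predictor is controllable, all runs can be placed on one section. Following De, Mossel and Neeman (2021), call $\psi:\mathbb R^p\to[-1,1]$ *$s$-smooth* if $E|\psi(X)-T_t\psi(X)|\le s\sqrt t$ for all $t>0$, where $T_t$ is the Ornstein–Uhlenbeck semigroup.

**Corollary 5.1** *Let $X\sim N(0,I_p)$, $|Y|\le1$, $s\ge1$ and $0<\varepsilon<1$. Suppose independent responses can be observed at chosen predictor values. Then $\sup_\psi E[Y\psi(X)]$ can be estimated within $\varepsilon$, with probability at least $2/3$, from a non-adaptive design with*

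1. *$(2ks/\varepsilon)^{Ck}$ runs, if $\psi$ ranges over the $s$-smooth functions of $k$ linear combinations;*
2. *$(2k/\varepsilon)^{C}$ runs, if $\psi$ ranges over the $\pm1$ indicators of intersections of $k$ half-spaces.*

*Here $C$ is absolute.*

The corresponding bounds of De, Mossel and Neeman (2021) are $k^{\mathrm{poly}(s/\varepsilon)}$ and $k^{\mathrm{poly}(\log k/\varepsilon)}$. They suggested that polynomial dependence on $s$ should be possible. Part 1 confirms this for every fixed $k$, and is polynomial in $1/\varepsilon$ as well. We count runs only and make no claim about computing time.

## 6 Discussion

With normal predictors, the views of a regression and its distance from structural dimension $k$ are determined, to any given accuracy, by a section of bounded dimension. Smoothness enters only when the section has to be read from finitely many observations, and there it cannot be avoided (De, Mossel and Neeman, 2019).

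Sections were advocated as a graphical tool by Furnas and Buja (1994). Theorem 3.1 resembles the sampling theorems for dense arrays of Alon et al. (2003). For Boolean functions, random linear maps are used to test Fourier dimension by Gopalan et al. (2011) and Chen (2026). In those settings the sampled object is finite, so the problem of arbitrarily fine structure does not arise.

The results have limits. Normality is used throughout. A section is a null set when $m<p$, so it calls for a designed experiment or for a fitted model that can be evaluated. It shows what the best views look like, but does not give their $p$ coefficients. We have not optimized the exponents, and we do not know whether Corollary 4.1 holds with $m=k+2$.

## 7 Justifications

We write $a\lesssim b$ if $a\le Cb$ with an absolute constant $C$. For a vector or matrix $M$ with entries in $\mathbb R$ or $\mathbb H$, $\|M\|^2$ is the sum of the squared norms of the entries, and $MM^*$ is the real matrix with entries $\sum_l\langle M_{il},M_{jl}\rangle$. The operator norm is $\|\cdot\|_{op}$. We use four standard facts.

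- **(F1)** For a standard normal vector $z$, $E\|z'Mz-\operatorname{tr}M\|^2\le2\|M\|^2$.
- **(F2)** For $\mathbb H$-valued Gaussian polynomials of degree at most two, the $L^4$ norm is $\lesssim$ the $L^2$ norm.
- **(F3)** If $Z$ is a standard normal matrix with at most $m$ columns and $M$ is real, then $E\|MZ\|_{op}^2\lesssim m\|M\|_{op}^2+\|M\|^2$. This is Chevet's inequality with Gaussian concentration (Vershynin, 2018).
- **(F4)** For $j\le m-4$, the law of $j$ coordinates of $\sqrt m\,u$ is within $2(j+3)/(m-j-3)$ of $N(0,I_j)$ in variation norm (Diaconis and Freedman, 1987).

### 7.1 A balanced metric

Call $f$ *smooth* if it has bounded derivatives of all orders. The functions $T_tf$ are smooth, are bounded by 1, and converge to $f$ in $L^2$ as $t\to0$.

For a symmetric matrix $0\preceq A\preceq I$, put
$$D=A^{1/2}\nabla,\qquad\mathcal L=-\operatorname{tr}(A\nabla^2)+(Ax)\cdot\nabla,$$
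and write $D^2w=A^{1/2}(\nabla^2w)A^{1/2}$. Mehler's formula reads
$$e^{-t\mathcal L}f(x)=E f\big(e^{-tA}x+(I-e^{-2tA})^{1/2}X\big).\tag{3}$$
For smooth $f$ and $c>0$, it shows that $(c+\mathcal L)^{-1}f=\int_0^\infty e^{-ct}e^{-t\mathcal L}f\,dt$ is smooth. Its derivatives are bounded uniformly in $A$ and are pointwise continuous in $A$.

In an eigenbasis of $A$, with eigenvalues $a_i$, the normalized Hermite polynomials satisfy
$$\mathcal L\,\mathrm{He}_\alpha=\mu_\alpha\mathrm{He}_\alpha,\qquad\mu_\alpha=\sum_ia_i\alpha_i,\qquad D_i\mathrm{He}_\alpha=\sqrt{a_i\alpha_i}\,\mathrm{He}_{\alpha-e_i}.\tag{4}$$

**Lemma 7.1** *Let $K_0$ map $\{0\preceq A\preceq I\}$ continuously into the positive semidefinite matrices, and let $\lambda>0$. There are a positive definite $A\preceq I$ and a subspace $U$ such that $A$ is the identity on $U^\perp$, and $K=A^{1/2}K_0(A)A^{1/2}$ satisfies*
$$\lambda P_U\preceq K\preceq\lambda I,\qquad K\preceq K_0(A).$$

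*Proof:* Apply the function $t\mapsto\lambda/\max(t,\lambda)$ to the matrix $K_0(A)$. This defines a continuous self-map of a compact convex set, which has a fixed point $A$ by Brouwer's theorem. This $A$ commutes with $K_0(A)$, and $K$ is obtained from $K_0(A)$ by replacing each eigenvalue $t$ with $\min(t,\lambda)$. Let $U$ be spanned by the eigenvectors with $t>\lambda$. ∎

Given $U$, we write $Z=Q_UG$. For fixed $u$, the matrix $Z(I-uu')$ is independent of $(P_UG,Gu)$. We use this repeatedly.

### 7.2 No direction of the section is heavy

In this subsection and the next, $f$ is smooth and
$$\varepsilon=(k^6/m)^{1/9}\le1/4,\qquad\lambda=\varepsilon^2/k^2 .$$
Put $w=(\varepsilon+\mathcal L)^{-1}f$, and apply Lemma 7.1 with
$$K_0(A)=E\big[\nabla w\,\nabla w^*+(\nabla^2w\,A^{1/2})(\nabla^2w\,A^{1/2})^*\big].$$
With $\Gamma_1=Dw\,Dw^*$ and $\Gamma_2=D^2w\,D^2w^*$, we obtain $K=E(\Gamma_1+\Gamma_2)\preceq\lambda I$.

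Let $\mathcal L_\perp=-\operatorname{tr}(Q_U\nabla^2)+(Q_Ux)\cdot\nabla$. Then
$$E\|D^2w\|^2\le1,\qquad E\|\mathcal L_\perp w\|^2\le1,\qquad\sup_x\|Dw(x)\|^2\le2/\varepsilon.\tag{5}$$
The first two bounds follow from (4), since both expectations are at most $E\|\mathcal Lw\|^2\le1$. For the third, Gaussian integration by parts in (3) and Bessel's inequality give
$$\|De^{-t\mathcal L}f\|^2\le\max_i\frac{a_i}{e^{2ta_i}-1}\le\frac1{2t},$$
and we integrate the square root against $e^{-\varepsilon t}$. Hence $\operatorname{tr}K\le3/\varepsilon$, and
$$r:=\dim U\le3k^2/\varepsilon^3,\qquad\theta:=(r+k)/\sqrt m\le4\varepsilon^{3/2}.\tag{6}$$

For a unit vector $u$, define $J_u:U\oplus\mathbb R^m\to\mathbb R^p$ by $J_u(y,v)=y+m^{-1/2}Z(I-uu')v$. With derivatives evaluated at $Gu$, put
$$\xi(u)=J_u'Dw,\qquad H(u)=J_u'(D^2w)J_u-\frac{\operatorname{tr}(Q_UD^2w)}m\,\big(0\oplus(I-uu')\big).$$
The matrix $H(u)$ is symmetric and annihilates the vector $(0,u)$.

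**Lemma 7.2** *We have $E\int\|\xi\|^2du\lesssim1/\varepsilon$ and $E\int\|H\|^2du\lesssim1$. If $\Pi$ ranges over the orthogonal projections of rank at most $k$ in $U\oplus\mathbb R^m$, then*
$$E\sup_\Pi\int\|\Pi\xi\|^2du\lesssim\frac{\varepsilon^2}k,\qquad E\sup_\Pi\int\|\Pi H\|\,du\lesssim\frac\varepsilon{\sqrt k}.$$

*Proof:* The bound on $\|\xi\|$ follows from (5) by conditioning on $Gu$.

*Step 1: reducing $H$ to $J_u'D^2w$.* By rotation invariance take $u=e_m$. Condition on $Gu$, so that $M=D^2w(Gu)$ is fixed. Let $a,b$ index a basis of $U\oplus\mathbb R^m$ made of an orthonormal basis of $U$ and $e_1,\dots,e_m$. Put $v_a=J_ue_a$ and $\sigma_a^2=E\|Mv_a\|^2$, so that $\sum_a\sigma_a^2\le\|M\|^2$. Then
$$(HH^*)_{ab}=\langle P_UMv_a,P_UMv_b\rangle+\sum_{j<m}\langle H_{aj},H_{bj}\rangle .$$
By (F1) and (F2), each $H_{aj}$ has $L^4$ norm $\lesssim\sigma_a/\sqrt m$. This gives $E\|H\|^2\lesssim\|M\|^2$, and hence the bound on $\|H\|$.

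Given $v_a$ and $v_b$, the summands with $j\notin\{a,b\}$ are independent, with mean $m^{-1}\langle Q_UMv_a,Q_UMv_b\rangle$. So the $(a,b)$ entry of $\mathcal R=HH^*-J_u'MM^*J_u$ has $L^2$ norm $\lesssim\sigma_a\sigma_b/\sqrt m$. It follows that $E\|\mathcal R\|\lesssim\|M\|^2/\sqrt m$. For every $\Pi$,
$$\|\Pi H\|\le\|\Pi J_u'M\|+k^{1/4}\|\mathcal R\|^{1/2}.$$
The last term has unconditional mean $\lesssim(k/m)^{1/4}\le\varepsilon/\sqrt k$.

*Step 2: passing to independent points.* Let $n=\lceil m^{2/3}\rceil$. An integral over $u$ is the expected average over the first $n$ vectors of a random orthonormal basis. By Jensen's inequality and the rotation invariance of $G$, it is enough to prove the bounds with the integral replaced by the average over $u=e_1,\dots,e_n$. The points $x_i=Ge_i$ are independent.

Let $Z_0$ be $Z$ with its first $n$ columns set to zero, and let $J_0(y,v)=y+m^{-1/2}Z_0v$. The difference $J_{e_i}-J_0$ involves fewer than $n$ columns, all independent of $x_i$. Replacing $J_{e_i}$ by $J_0$ therefore changes $J_{e_i}'Dw(x_i)$ and $J_{e_i}'D^2w(x_i)$ by a term of mean square $\lesssim n/(m\varepsilon)\lesssim\lambda$.

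*Step 3: averaging.* Put
$$\bar\Gamma=\frac1n\sum_{i\le n}\Big(\Gamma_1(x_i)+\frac{\Gamma_2(x_i)}{1+\operatorname{tr}\Gamma_2(x_i)}\Big).$$
The summands are independent and positive semidefinite, with trace at most $3/\varepsilon$ and mean $\preceq\lambda I$. Thus $E\|\bar\Gamma\|_{op}\le\lambda+3/(\varepsilon\sqrt n)\le4\lambda$. Since $Z_0$ is independent of $\bar\Gamma$, (F3) gives
$$E\|J_0'\bar\Gamma J_0\|_{op}\lesssim\lambda+1/(\varepsilon m)\lesssim\lambda.$$
For every $\Pi$, using the Cauchy–Schwarz inequality in the second line,
$$\frac1n\sum_i\|\Pi J_0'Dw(x_i)\|^2\le k\|J_0'\bar\Gamma J_0\|_{op},$$
$$\frac1n\sum_i\|\Pi J_0'D^2w(x_i)\|\le\Big(\frac1n\sum_i\big(1+\operatorname{tr}\Gamma_2(x_i)\big)\Big)^{1/2}\big(k\|J_0'\bar\Gamma J_0\|_{op}\big)^{1/2}.$$
Take expectations, and use (5) and $k\lambda=\varepsilon^2/k$. ∎

### 7.3 The decomposition

On $U$, let $\Sigma=m^{-1}P_UGG'P_U$. Then $E\|\Sigma-I\|^2=r(r+1)/m\lesssim\theta^2$. Hence the event $\mathcal E=\{\|\Sigma-I\|\le1/2\}$ fails with probability $\lesssim\theta^2$. On $\mathcal E$, define $V=(m\Sigma)^{-1/2}P_UG$, which maps $\mathbb R^m$ onto $U$ and satisfies $VV'=I_U$.

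**Lemma 7.3** $\displaystyle E\sup_{B,g}\int\langle(\mathcal Lw)(Gu),g(B'u)\rangle\,du\lesssim\varepsilon .$

*Proof:* Since $\|\mathcal Lw\|=\|f-\varepsilon w\|\le2$, we may restrict attention to $\mathcal E$.

*Step 1: a function that the view cannot see.* Let $W(u)=w(Gu)$, and let $R$ be an $m\times m$ positive semidefinite matrix with $RB=0$. In an eigenbasis of $R$, with eigenvalues $t_i$, put
$$\mathcal D_RW=\sum_{i<j}t_it_j(u_i\partial_j-u_j\partial_i)^2W=\operatorname{tr}(T\nabla^2W)-b\cdot\nabla W,$$
where
$$T=(u'Ru)R-Ruu'R,\qquad b=(\operatorname{tr}R)Ru-R^2u .$$
Each vector field with $t_it_j\ne0$ generates rotations that preserve both $du$ and $B'u$. Therefore, for every bounded measurable $g$,
$$\int\langle\mathcal D_RW,g(B'u)\rangle\,du=0.\tag{7}$$
Note also that $Tu=0$ and $u\cdot b=\operatorname{tr}T$.

*Step 2: the choice of $R$.* Put
$$\Theta=V'\Sigma^{-1/2}A^{1/2}V+I-V'V,\qquad\Lambda v=(Vv,\Theta v).$$
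Then $\|\Theta\|_{op}^2\le2$, $\|\Lambda\|_{op}^2\le3$, and
$$(G-Zuu')\Theta=\sqrt m\,A^{1/2}J_u\Lambda.\tag{8}$$
Let $P$ be the projection on the range of $\Theta'B$, let $Q=I-P$, and take $R=\Theta Q\Theta'$. Then $RB=0$. With $q=Q\Theta'u$, we have $T=\Theta T_0\Theta'$ and $b=\Theta b_0$, where
$$T_0=\|q\|^2Q-qq',\qquad b_0=(\operatorname{tr}R)q-Q\Theta'\Theta q .$$
Substitute $G=(G-Zuu')+Zuu'$ in the derivatives of $W$. Using $Tu=0$, $u\cdot b=\operatorname{tr}T$ and (8), we get
$$m^{-1}\mathcal D_RW=\operatorname{tr}(T_0\Lambda'H\Lambda)-m^{-1/2}\,b_0\cdot\Lambda'\xi-m^{-1}(\operatorname{tr}T)\,\mathcal L_\perp w.\tag{9}$$
With $y=P_UGu$, we also have
$$-\mathcal Lw=\operatorname{tr}(P_UD^2w)-(A^{1/2}y)\cdot Dw-\mathcal L_\perp w.\tag{10}$$

Call a quantity *negligible* if $E[1_{\mathcal E}\sup_B\int\|\cdot\|\,du]\lesssim\varepsilon$. By (7), it suffices to show that corresponding terms of (9) and (10) differ negligibly.

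On $\mathcal E$, uniformly in $B$,
$$\int\|Vu\|^2du=\frac rm,\quad\int\|P\Theta'u\|^2du\le\frac{2k}m,\quad\int\|q-u\|^2du\lesssim\frac{r+k}m,\quad|\operatorname{tr}R-m|\lesssim r+k.\tag{11}$$
The third bound uses $\|\Theta'u-u\|\lesssim\|Vu\|$. Below, $\Pi$ is the projection on the range of $\Lambda P$. It has rank at most $k$ and does not depend on $u$.

*Step 3: the third terms.* We have $\operatorname{tr}T=\|q\|^2\operatorname{tr}R-\|\Theta q\|^2$. By (11), $m^{-1}\operatorname{tr}T-1$ has $L^2(du)$ norm $\lesssim\theta$. The difference is negligible by (5) and the Cauchy–Schwarz inequality.

*Step 4: the first terms.* Expand
$$\operatorname{tr}(T_0\Lambda'H\Lambda)=\|q\|^2\operatorname{tr}(\Lambda'H\Lambda)-\|q\|^2\operatorname{tr}(\Lambda P\Lambda'H)-(\Lambda q)'H(\Lambda q).$$
The middle term has norm $\lesssim\sqrt k\,\|\Pi H\|$, and is negligible by Lemma 7.2. Since $H$ annihilates $(0,u)$, the last term has norm $\lesssim(\|q-u\|+\|Vu\|)\|H\|$. It is negligible by (11) and Lemma 7.2.

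Next, $J_u\Lambda=V+m^{-1/2}Z(I-uu')\Theta$. Given $(P_UG,Gu)$, the difference $\operatorname{tr}(\Lambda'H\Lambda)-\operatorname{tr}(P_UD^2w)$ is the sum of a linear form and a centered quadratic form in $Z(I-uu')$. By (F1) and $\|\Theta\Theta'\|^2\le4m$, its second moment is $\lesssim\|D^2w\|^2/m$. It does not depend on $B$, so it is negligible.

Finally, $(\|q\|^2-1)\operatorname{tr}(P_UD^2w)$ has norm $\lesssim\sqrt r\,\|q-u\|\,\|D^2w\|$. By (11), its contribution is $\lesssim\theta$.

*Step 5: the second terms.* By (11),
$$m^{-1/2}b_0=\sqrt m\,\Theta'u-\sqrt m\,P\Theta'u+O(\theta).$$
The remainder contributes $\lesssim\theta/\sqrt\varepsilon\lesssim\varepsilon$. The middle term contributes $\lesssim\sqrt k\,(\int\|\Pi\xi\|^2du)^{1/2}$, which is negligible by Lemma 7.2. For the main term, (8) gives
$$\sqrt m\,\Theta'u\cdot\Lambda'\xi=(A^{1/2}\Sigma^{-1}y)\cdot Dw+\big(Z(I-uu')(\Theta\Theta'-I)u\big)\cdot Dw .$$
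Given $(P_UG,Gu)$, the second summand has second moment $\lesssim\|Vu\|^2/\varepsilon$, so it is negligible. Since $\int yy'\,du=\Sigma$, we have $\int\|(\Sigma^{-1}-I)y\|^2du\lesssim\|\Sigma-I\|^2$. Dropping $\Sigma^{-1}$ from the first summand therefore costs $\lesssim\theta/\sqrt\varepsilon\lesssim\varepsilon$. ∎

*Proof of Proposition 3.1:* Replacing $f$ by a smooth approximation within $\varepsilon$ in $L^2$ changes the expected supremum by at most $\varepsilon$. For smooth $f$, let $h=E(\varepsilon w\mid P_UX)$, which is bounded by 1. A Hermite polynomial involving a coordinate in $U^\perp$ has $\mu_\alpha\ge1$, so $E\|\varepsilon w-h\|^2\le\varepsilon^2$. Now write $f-h=\mathcal Lw+(\varepsilon w-h)$, and apply Lemma 7.3 and (6). ∎

### 7.4 Comparison of views

*Proof of Theorem 3.1:* Distances are at most 4. We may therefore assume $\varepsilon\le1/4$, and put $\delta(G)=4$ off $\mathcal E$. In Definition 2.1, replace $\varphi(Y)$ by $f=h+(f-h)$.

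For section views, the contribution of $f-h$ is at most the supremum in Proposition 3.1, which we call $\delta_0(G)$. For a view of the full regression, average $g$ over the jitter to obtain $\tilde g$, still bounded by 1. The contribution is
$$E\langle(f-h)(X),\tilde g(B'X)\rangle=E\int\langle(f-h)(Gu),\tilde g(B'Gu)\rangle\,du,$$
whose absolute value is at most $E\delta_0\lesssim\varepsilon$.

Since $h$ depends only on $P_Ux$, it remains to match the joint laws of $(P_Ux,\zeta)$ in variation norm. On $\mathcal E$, put
$$\tilde u=\sqrt m\,(V'\Sigma^{1/2}V+I-V'V)u .$$
Then $P_UGu=V\tilde u$, and the predictors of section views are exactly the vectors $B'\tilde u$. Let $z\sim N(0,I_m)$. Apply (F4) in dimension at most $r+k$, and then Pinsker's inequality to $N(0,\Sigma)$ and $N(0,I_U)$. For every $B$, the laws of $(V\tilde u,B'\tilde u)$ and $(Vz,B'z)$ differ by $\lesssim(r+k)/m+\|\Sigma-I\|$.

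Because $m\ge r+k$, the laws of $(Vz,B'z)$ range over all centered normal laws on $U\times\mathbb R^k$ whose first marginal is standard. So do the laws of $(P_UX,\zeta)$ for $k$-views of the regression. On $\mathcal E$ we can thus take $\delta(G)=\delta_0(G)+C(\varepsilon+\|\Sigma-I\|)$. ∎

*Proof of Corollary 3.1:* Formula (1) holds for the section as well. The inner supremum in (1) is 2-Lipschitz for the distance between views, so the two outer suprema differ by at most $2\delta(G)$. Averaging over a random orthonormal basis, as in Lemma 7.2, gives
$$E\Big|\int\|f(Gu)\|^2du-E\|f(X)\|^2\Big|\le m^{-1/2}.\qquad∎$$

### 7.5 Parallel panels

*Proof of Theorem 4.1:* The upper bound follows as in (2). Both $L_k^{1/2}$ and $(E\ell_k)^{1/2}$ are 1-Lipschitz functions of $f\in L^2$, so for the lower bound we may assume that $f$ is smooth. The constants $c_k,C_k$ may change from line to line, and we take $\rho\le1/2$.

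*Step 1: balancing.* Apply Lemma 7.1 afresh, with $\lambda=L_k/(4k)$ and
$$K_0(A)_{il}=E\langle\partial_if,(1+\mathcal L)^{-1}\partial_lf\rangle .$$
Put $\Psi=(1+\mathcal L)^{-1}Df$, so that $K_{il}=E\langle D_if,\Psi_l\rangle$. Write $(D\Psi)_{il}=D_i\Psi_l$, and let $f_\alpha$ be the Hermite coefficients of $f$. By (4),
$$\operatorname{tr}K=E\|\Psi\|^2+E\|D\Psi\|^2=\sum_\alpha\|f_\alpha\|^2\sum_{i:\alpha_i>0}\frac{a_i\alpha_i}{1+\mu_\alpha-a_i}.$$
The inner sum lies between $\mu_\alpha/(1+\mu_\alpha)$ and 1. Hence $L(U)/2\le\operatorname{tr}K\le1$.

Let $\kappa_1\ge\kappa_2\ge\cdots$ be the eigenvalues of $K$, padded with zeros. Then
$$\sum_{i>k}\kappa_i\ge\lambda.\tag{12}$$
If $\dim U>k$, this follows from $K\succeq\lambda P_U$. Otherwise $\operatorname{tr}K\ge L_k/2=2k\lambda$, while $\kappa_1\le\lambda$.

*Step 2: an inner product on rotations.* Put $J=A^{-1/2}G$. On the $N$-dimensional space of skew-symmetric matrices of order $k+2$, define
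$$|\omega|_*^2=\|\omega\|^2+\|P_UJ\omega\|^2,\qquad[\omega,\tilde\omega]=\lambda^{-1}\operatorname{tr}(\omega'J'KJ\tilde\omega).$$
We claim that, with probability at least $1/2$,
$$[\omega,\omega]\ge c_k|\omega|_*^2\quad\text{for all }\omega.\tag{13}$$

The bound $[\omega,\omega]\ge\|P_UJ\omega\|^2$ always holds. Also $J'KJ=G'K_0(A)G\succeq G'KG$. Divide the eigenvalues of $K$ into consecutive blocks of size $k+1$. The leading submatrix of $G'KG$ of order $k+1$ then has smallest eigenvalue at least $\sum_b\kappa_{b(k+1)}s_b$. Here the $s_b$ are the smallest eigenvalues of standard Wishart matrices of order $k+1$ with $k+1$ degrees of freedom.

By (12), the weights $\kappa_{b(k+1)}$ sum to at least $\lambda/(k+1)$. Choose $c_k$ with $P(s_b<c_k)\le1/4$. By Markov's inequality, with probability at least $1/2$, the blocks with $s_b\ge c_k$ carry at least half of the weight. On this event, $J'KJ\succeq c_k\lambda(I-vv')$ for some unit vector $v$. A skew-symmetric matrix satisfies $\|\omega v\|^2\le\|\omega\|^2/2$, and (13) follows.

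*Step 3: test functions.* For one panel, put $x=\sqrt{1-\rho^2}X+\rho Gu$ and $F(u)=f(x)$. Let $\partial_\omega=(\omega u)\cdot\nabla_u$, and define
$$\Xi_{\tilde\omega}(u)=(J\tilde\omega u)\cdot\Psi(x),$$
$$\mathcal Q_X(\omega,\tilde\omega)=\int\langle\partial_\omega F,\Xi_{\tilde\omega}\rangle\,du=-\int\langle F,\partial_\omega\Xi_{\tilde\omega}\rangle\,du .$$

Fix $u$. Let $\omega,\tilde\omega$ depend only on $P_UG$ and have $*$-norm at most 1, and put $\tau=\omega u\cdot\tilde\omega u$. The vectors $\omega u$ and $\tilde\omega u$ are orthogonal to $u$. So, given $(P_UG,Gu,X)$, (F1) shows that for any matrix $M$ determined by these variables,
$$(J\omega u)'M(J\tilde\omega u)-\tau\operatorname{tr}(Q_UM)\quad\text{has second moment }\lesssim\|M\|^2.\tag{14}$$

Now
$$\partial_\omega\Xi_{\tilde\omega}=(J\tilde\omega\omega u)\cdot\Psi+\rho\,(J\omega u)'(D\Psi)(J\tilde\omega u),$$
and $u\cdot\tilde\omega\omega u=-\tau$. Up to a term with second moment $\lesssim E\|\Psi\|^2+E\|D\Psi\|^2\le1$, this equals
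$$-\tau\big(Zu\cdot\Psi-\rho\operatorname{tr}(Q_UD\Psi)\big).$$
Write $Zu=\rho Q_Ux+\sqrt{1-\rho^2}\,z$, where $z$ is standard normal on $U^\perp$ and independent of $x$. The expression in parentheses becomes $\rho\,\partial^*\Psi+\sqrt{1-\rho^2}\,z\cdot\Psi$, where
$$\partial^*\Psi=(Q_Ux)\cdot\Psi-\operatorname{tr}(Q_UD\Psi)$$
is the Gaussian divergence along $U^\perp$. Integration by parts gives $E\|\partial^*\Psi\|^2\le E\|\Psi\|^2+E\|D\Psi\|^2\le1$. Hence $E\|\partial_\omega\Xi_{\tilde\omega}\|^2\lesssim1$.

Sum this over a basis that is orthonormal for $|\cdot|_*$, chosen as a function of $P_UG$. We obtain a random variable $\beta(G,X)$ with $E\beta^2\le C_k$ such that, for all $\omega$ and $\tilde\omega$,
$$\Big(\int\|\partial_\omega\Xi_{\tilde\omega}\|^2du\Big)^{1/2}\le\beta\,|\omega|_*|\tilde\omega|_*.\tag{15}$$

*Step 4: the mean of $\mathcal Q_X$.* Let $\Phi_{il}=\langle D_if,\Psi_l\rangle$, so that $E\Phi=K$. Let $\Phi_\rho(v)=E\,\Phi(\rho v+\sqrt{1-\rho^2}X)$; this operation multiplies the Hermite component of degree $n$ by $\rho^n$. Then
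$$E_X\mathcal Q_X(\omega,\tilde\omega)=\rho\int(J\omega u)'\,\Phi_\rho(Gu)\,(J\tilde\omega u)\,du .$$
Put $\eta_l=\langle f,\Psi_l\rangle$. The product rule gives
$$\Phi=D\eta-\langle f,D\Psi\rangle,\qquad\operatorname{tr}(Q_U\Phi)=\langle f,\partial^*\Psi\rangle-\partial^*\eta .$$
Since $\|f\|\le1$, each of $\eta$, $\langle f,D\Psi\rangle$ and $\langle f,\partial^*\Psi\rangle$ has $L^2$ norm at most 1. The components of degree $n$ of $D\eta$ and $\partial^*\eta$ therefore have $L^2$ norm at most $\sqrt{n+1}$. Summing over $n\ge1$,
$$E\|\Phi_\rho-K\|^2+E\big(\operatorname{tr}Q_U(\Phi_\rho-K)\big)^2\lesssim\rho^2 .$$
Apply (14) to $M=\Phi_\rho(Gu)-K$, and sum over a basis as before. There is $\beta_0(G)$ with $E\beta_0^2\le C_k$ such that
$$\Big|E_X\mathcal Q_X(\omega,\tilde\omega)-\frac{\rho\lambda}{k+2}[\omega,\tilde\omega]\Big|\le\rho^2\beta_0\,|\omega|_*|\tilde\omega|_*.\tag{16}$$

*Step 5: a determinant.* With probability at least $1/4$, the matrix $G$ satisfies (13), $\beta_0\le C_k$ and $E_X\beta^2\le C_k$. Fix such a $G$. Take a basis $\omega_1,\dots,\omega_N$ that is orthonormal for $[\cdot,\cdot]$, and form the matrix
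$$\mathbf Q_{ij}=\mathcal Q_{X_j}(\omega_i,\omega_j).$$
Its columns are independent given $G$. If $\rho\le c_k\lambda$, then (16) gives
$$E(\det\mathbf Q\mid G)=\det E(\mathbf Q\mid G)\ge c_k(\rho\lambda)^N.\tag{17}$$

Put $\beta_j=\beta(G,X_j)$. By (13) and (15), column $j$ of $\mathbf Q$ has norm at most $C_k\beta_j$. Let $S$ attain $\ell_k$. Let $\omega=\sum_it_i\omega_i$, with $\sum_it_i^2=1$, generate the rotations of the plane $S^\perp$. These rotations preserve functions of $P_Su$, so
$$\sum_it_i\mathbf Q_{ij}=-\int\langle F_j-E(F_j\mid P_Su),\,\partial_\omega\Xi_{\omega_j}\rangle\,du,$$
where $\Xi$ is formed with $X_j$. The absolute value is at most $C_k\beta_j\sqrt{\ell_k}$.

After column $j$ is divided by $\beta_j$, the matrix thus has norm at most $C_k$ and a singular value at most $C_k\sqrt{\ell_k}$. Hence
$$|\det\mathbf Q|\le C_k\sqrt{\ell_k}\prod_j\beta_j,$$
which also holds if some $\beta_j=0$. The $\beta_j$ are independent given $G$. By (17) and the Cauchy–Schwarz inequality, $E(\ell_k\mid G)\ge c_k(\rho\lambda)^{2N}$. Averaging over $G$ completes the proof. ∎

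*Proof of Corollary 4.1:* Assume $L_k>0$, and take $\rho=c_kL_k$. The hypothesis says that $m\ge(k+2)+N$. Let $O$ be an independent, uniformly random orthogonal matrix of order $m$. Use the first $k+2$ columns of $GO$ as the panel matrix, and the next $N$ columns as $X_1,\dots,X_N$.

Each panel point corresponds to a point of the section that is uniformly distributed and independent of $G$. The best $k$-dimensional approximation on the section restricts, on each panel, to a function of the same $k$ linear combinations of $u$. Hence $E\ell_k\le E\,L_k(G)$. Apply Theorem 4.1 and (2). ∎

### 7.6 Designed experiments

*Proof of Corollary 5.1:* In both parts we observe $Y$ at $Gu_1,\dots,Gu_n$, with independent uniform $u_i$, and report a largest empirical correlation. It is enough to achieve error $O(\varepsilon)$.

For part 2, the class is closed under linear substitutions and under fixing the jitter. By Theorem 3.1, its best correlations on the section and in the full regression differ by at most $\delta(G)$. Take $m$ of order $k^6/\varepsilon^9$ and use Markov's inequality. Intersections of $k$ half-spaces in $\mathbb R^m$ have Vapnik–Chervonenkis dimension $O(mk\log2k)$, so $n=(2k/\varepsilon)^C$ runs suffice.

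For part 1, call a view *standardized* if $\operatorname{Var}\zeta=I_k$. The target equals the supremum of $E[Yg(\zeta)]$ over $s$-smooth $g$ on $\mathbb R^k$ and standardized views of the regression. Indeed, averaging over appended predictors commutes with $T_t$, contracts $L^1$, and preserves dependence on $k$ linear combinations. Replace each $g$ by $T_tg$ with $t=(\varepsilon/s)^2$. This changes the supremum by at most $\varepsilon$, and makes the functions $O(s/\varepsilon)$-Lipschitz.

Match a standardized view, on either side, by Theorem 3.1, and put $\delta'=\delta(G)+k/m$. If $\delta'$ is small, comparison of one-dimensional projections using (F4) shows that the matched predictor has covariance within $O(\delta')$ of $I_k$ in operator norm. Standardizing it changes the correlation by $O(\delta's\sqrt k/\varepsilon)$. For $m$ a suitable fixed power of $2ks/\varepsilon$, the suprema over standardized views of the section and of the regression therefore differ by $O(\varepsilon)$, with probability at least $5/6$.

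A standardized section predictor has norm at most $\sqrt m$. Discretizing the Lipschitz function on this ball, together with the $mk$ entries of $B$, gives a uniform $\varepsilon$-net whose logarithmic size is at most $(2ks/\varepsilon)^{Ck}$. Hoeffding's inequality and a union bound finish the proof. ∎

## References

Alon, N., Fernandez de la Vega, W., Kannan, R. and Karpinski, M. (2003). Random sampling and approximation of MAX-CSPs. *J. Comput. System Sci.* 67.

Chen, K. (2026). Exponential quantum advantage in testing Fourier dimensionality. arXiv:2609.25816.

Chiaromonte, F. and Cook, R. D. (2002). Sufficient dimension reduction and graphics in regression. *Ann. Inst. Statist. Math.* 54.

De, A., Mossel, E. and Neeman, J. (2019). Is your function low-dimensional? *Proc. COLT*.

De, A., Mossel, E. and Neeman, J. (2021). Robust testing of low-dimensional functions. *Proc. STOC*. arXiv:2004.11642.

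Diaconis, P. and Freedman, D. (1987). A dozen de Finetti-style results in search of a theory. *Ann. Inst. H. Poincaré Probab. Statist.* 23.

Diakonikolas, I., Kane, D. M., Kontonis, V., Tzamos, C. and Zarifis, N. (2024). Agnostically learning multi-index models with queries. *Proc. FOCS*. arXiv:2312.16616.

Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. System Sci.* 65.

Furnas, G. W. and Buja, A. (1994). Prosection views: dimensional inference through sections and projections. *J. Comput. Graph. Statist.* 3.

Gopalan, P., O'Donnell, R., Servedio, R. A., Shpilka, A. and Wimmer, K. (2011). Testing Fourier dimensionality and sparsity. *SIAM J. Comput.* 40.

Hardt, M. and Moitra, A. (2013). Algorithms and hardness for robust subspace recovery. *Proc. COLT*.

Hristache, M., Juditsky, A., Polzehl, J. and Spokoiny, V. (2001). Structure adaptive approach for dimension reduction. *Ann. Statist.* 29.

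Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.
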